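# Approximating Optimal Rerouting with Fixed Backup Paths under $k$ Edge Destructions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two problems on undirected multicommodity networks in which up to $k$ edges may be destroyed. In the first, each flow path is given a random list of backup paths in advance, and after a failure its flow moves to the first path of the list that is intact. We construct lists that depend only on the path and the network, and are logarithmically long for fixed $k$. Start from an optimal routing, and divide the flow of each path among its possible lists. Then, for every failure that disconnects no commodity, the congestion is within a factor depending only on $k$ of the best possible after complete rerouting. When the demands are not known in advance, the factor is $O(\log n)$ for fixed $k$, which is optimal, and $O(k^2\log^2 n)$ for all $k$. The length of the lists is exponential in $k$, and we show that this is necessary. In the second problem, a few paths are installed for each pair of nodes and only their rates may be changed. For fixed $k$, unit demands and capacities at least one, polylogarithmically many paths per pair suffice for all demands and all failures.

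## 1 Introduction

New routes cannot be computed and installed at the moment a link fails. For this reason Aneja, Chandrasekaran and Nair [1] distinguished two orders of play. In one, the flow is routed first, and whatever crosses the destroyed arc is lost. In the other, the failure comes first, and the router then does as well as the remaining network allows. For one commodity and $k$ failures, the worst-case values of the two models differ by a factor of at most $k+1$ [4]. The first model is NP-hard already for $k=2$ on directed networks [18].

With many commodities the two orders are far apart. Take a ring of $n$ edges of capacity 1, with a unit demand between every two neighbours. If the flow is rerouted after one failure, no edge carries more than 2 units. If nothing may change and a full unit of each commodity must survive, then each commodity has to be sent both ways around the ring, and every edge carries $n$ units.

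We ask how little has to change in order to close this gap. We allow only a very simple reaction. Each connection holds a list of paths, fixed in advance, and uses the first one that works. It does not learn which edges have failed or what the other connections are doing.

A small example shows what such a list has to achieve. Join $s$ to $v$ by two edges of capacities 100 and 10, and join $v$ to $t$ by two edges of capacities 100 and 1. Let the working path use the two wide edges. The only backup path disjoint from it uses both narrow edges. If the first wide edge fails, this backup carries 1 unit although 10 could be sent. The list

(wide, wide), (narrow, wide), (narrow, narrow)

does not have this defect. In general there are about $m^k$ possible failures on $m$ edges, so a short list must serve many of them with the same path. That path makes detours which the actual failure does not require. The difficulty is to keep these unnecessary detours, taken by all commodities at once, from overloading the network.

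Our main result is that this can be done on every undirected network. For fixed $k$, lists of logarithmic length come within a constant factor of complete rerouting in congestion, for any number of commodities and for each failure separately. Because the list of a path is chosen without looking at the other traffic, the result also applies to Räcke's oblivious routing [20]. It extends his $O(\log n)$ guarantee from one network to all networks obtained by destroying $k$ edges.

Restoration schemes of this general kind have been studied in traffic engineering through linear programming and experiments [2, 17, 21, 22]. The model closest to ours is that of Suchara et al. [21], in which a source divides its traffic according to which of its paths are intact. Zuzic, Haeupler and Roeyskoe [23] proved that few paths per pair suffice when there are no failures. We know of no earlier constant or polylogarithmic guarantee, against optimal rerouting after several failures, for short lists of fixed paths in general undirected networks.

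Section 2 formulates the problem of backup lists (Problem 1) and solves it. Section 3 treats unsplittable connections, special classes of networks and lower bounds. Section 4 considers Problem 2, in which a small set of paths is installed and the rates on them are adjusted after the failure.

## 2 Problem 1: Formulation and Solution Method

Let $G=[N,E,c]$ be a connected undirected network with $n$ nodes and $m\ge2$ edges. Parallel edges are allowed. We scale the capacities so that $1\le c_e\le U$. For $X\subseteq N$, let $\partial X$ be the set of edges with exactly one end in $X$. Paths are simple and are identified with their edge sets. Fix $k\geq 1$. A *scenario* is a set $S\subseteq E$ with $|S|\le k$.

A *flow* $x$ assigns an amount $x_P\ge0$ to each path $P$. The ends of the paths are arbitrary, so $x$ determines a demand for each pair of nodes. Its *congestion* is
$$\operatorname{cong}(x)=\max_{e\in E}\ \frac1{c_e}\sum_{P\ni e}x_P .$$
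Let $\operatorname{opt}(S,x)$ be the least congestion with which $G-S$ can carry those demands of $x$ whose ends are still connected.

A *list* for $P$ is a sequence of paths with the same ends as $P$, beginning with $P$. It is *complete* if it contains a path avoiding $S$ for every scenario $S$ that leaves these ends connected. A *scheme* assigns to each path a probability distribution on complete lists. The amount $x_P$ is divided among the lists in proportion to their probabilities. In scenario $S$ each part moves to the first path of its list that avoids $S$, and is dropped if there is none. We denote the resulting flow by $x^S$.

**Theorem 1** *For every undirected network and every $k\ge1$ there is a scheme with lists of length $O(2^k(\log U+k\log m))$ such that, for every flow $x$ and every scenario $S$,*
$$\operatorname{cong}(x^S)\ \le\ \operatorname{cong}(x)+12k\beta\,\bigl(\operatorname{cong}(x)+\operatorname{opt}(S,x)\bigr), \tag{1}$$
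*where*
$$\beta=\min\bigl\{O(k\log n),\ 2^{O(k^4\log 2k)}\bigr\}.$$
*For fixed $k$, a list for a given path can be drawn in expected polynomial time.*

The proof has three parts. We first bound the amount of flow that has to move. We then show how to cover all scenarios inside a given subgraph by few paths. Finally we choose the subgraphs.

Let $P$ be an $s$–$t$ path that meets $S$, and suppose that $s$ and $t$ are connected in $G-S$. Call such a path *broken*. Let $a_P$ be the last node of the longest initial segment of $P$ that avoids $S$. Let $b_P$ be the first node of the longest such final segment. These are distinct ends of edges of $S$, and they are connected in $G-S$. Let $F_P$ be the value of a maximum $a_P$–$b_P$ flow in $G-S$. Thus $1\le F_P\le mU$.

**Lemma 1** *For every flow $x$ and every scenario $S$,*
$$\sum_{P\text{ broken}}\frac{x_P}{F_P}\ \le\ 2k\,\bigl(\operatorname{cong}(x)+\operatorname{opt}(S,x)\bigr).$$

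**Proof.** Fix $X\subseteq N$, and consider the broken paths $P$ for which $X$ separates $a_P$ from $b_P$. For each of them, either $X$ separates the two ends of $P$, or one of the two intact segments uses an edge of $\partial X\setminus S$. Paths of the first kind carry at most $\operatorname{opt}(S,x)\,c(\partial X\setminus S)$ in total, since their demands must cross $X$ in $G-S$. Paths of the second kind carry at most $\operatorname{cong}(x)\,c(\partial X\setminus S)$.

The edges of $S$ have at most $2k$ ends. By the theorem of Gomory and Hu [13], some family of at most $2k-1$ cuts contains a minimum cut of $G-S$ for every two of these nodes. Assign each broken path $P$ to a cut of the family that is minimum for $a_P$ and $b_P$. This cut has capacity $F_P$ in $G-S$. The paths assigned to any one cut therefore contribute at most $\operatorname{cong}(x)+\operatorname{opt}(S,x)$ to the sum. ■

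It is therefore enough to ensure that a broken path $P$ uses each edge $e\notin P$ with probability $O(\beta c_e/F_P)$. This is a question about a single path.

To obtain few paths from a subgraph we sample its cycle space. Pritchard and Thurimella [19] used such samples to detect cuts, and Dory and Parter [9] used them for connectivity under failures. Let $\Gamma$ be a subgraph containing the $s$–$t$ path $P$. Its cycle space consists of the edge sets with even degree at every node, and addition is symmetric difference.

Choose $k+5$ independent uniform members of this space. Add each of their $2^{k+5}$ sums to $P$. Every resulting set has odd degree exactly at $s$ and $t$, so it contains an $s$–$t$ path. Select one such path from each set. We call this collection a *block* of $\Gamma$.

**Lemma 2** *For every scenario $S$ there is an event of probability at least $31/32$, depending only on $S$ and the sampled members, on which the following holds. If $s$ and $t$ are connected in $\Gamma-S$, then some path of the block avoids $S$.*

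**Proof.** The map $Z\mapsto Z\cap S$ is linear. It sends the cycle space onto a space $V$ of dimension at most $k$, and it sends the samples to independent uniform members of $V$. These fail to span $V$ only if they all lie in one of fewer than $2^k$ hyperplanes. That has probability less than $2^k2^{-(k+5)}=1/32$.

Suppose that they span $V$, and let $P'$ be an $s$–$t$ path in $\Gamma-S$. Then $P\cap S=(P\,\triangle\,P')\cap S$ belongs to $V$. So some sum $Z$ of samples has $Z\cap S=P\cap S$, and $P\,\triangle\,Z$ avoids $S$. ■

We now describe the subgraphs that are needed. Let $P$ be an $s$–$t$ path and let $\mu>0$. Call a scenario $S$ *$\mu$-repairable* if
$$c(\partial X\setminus S)\ge\mu\qquad\text{whenever } s\in X,\ t\notin X\text{ and }\partial X\cap P\subseteq S .$$
Every such $X$ contains $a_P$ and not $b_P$. Hence, if $P$ is broken and $F_P\ge\mu$, then $S$ is $\mu$-repairable.

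A *$\beta$-reserve* for $P$ and $\mu$ is a random set $W\subseteq E$ with two properties:

- $\Pr[e\in W]\le\beta c_e/\mu$ for every $e\notin P$;
- for every $\mu$-repairable $S$, the nodes $s$ and $t$ are connected in $(P\cup W)\setminus S$ with probability at least $31/32$.

We give two constructions. The first uses the truncated network $G(\lambda)$ of [1], which has capacities $\min\{c_e,\lambda\}$. Truncation has been combined with congestion-preserving embeddings before, in survivable network design [7, 8]. We need two known facts.

**(A)** [6, 12] Let $K\subseteq N$, and let $z\ge0$ satisfy $z(\partial X)\ge1$ for every $X$ that splits $K$. One can compute in polynomial time a distribution on trees $T$ containing $K$ such that $\Pr[e\in T]\le2z_e$.

**(B)** [11] For every $K\subseteq N$ one can compute in polynomial time a flow $y$ of congestion at most $\sigma=O(\log n)$, on paths with both ends in $K$, with the following property. For every partition $(K_1,K_2)$ of $K$, the flow on paths joining $K_1$ to $K_2$ is at least the minimum capacity of a cut separating $K_1$ from $K_2$. For planar networks one can take $\sigma=O(1)$.

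The flow in (B) is obtained by routing the edges of a flow sparsifier for $K$ in the original network. We take $\sigma\geq1$.

**Lemma 3** *For every $P$ and $\mu$ there is a $16k\sigma$-reserve.*

**Proof.** Put $\lambda=\mu/(2k\sigma)$. Let $K$ consist of the nodes of $P$ together with all nodes that can send a flow of value $\lambda$ to the node set of $P$. An edge of capacity at least $\lambda$ has either both ends in $K$ or neither. Let $W$ be the union of three sets.

1. $W_1$ is a tree given by (A) for $K$ and $z=c/\lambda$, in the network with $P$ contracted. Then $P\cup W_1$ is connected and contains $K$.
2. $W_2$ is the set of all edges with $c_e\ge\lambda$.
3. For $W_3$, let $y$ be given by (B) for $K$ in $G(\lambda)$. Take each path $Q$ independently with probability $1-\exp(-(2k+8)y_Q/\mu)$.

For $e\notin P$,
$$\Pr[e\in W]\le \frac{3c_e}{\lambda}+\frac{(2k+8)\sigma c_e}{\mu}\le\frac{16k\sigma c_e}{\mu}.$$

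Fix a $\mu$-repairable $S$ and an outcome of $W_1$. The components of $(P\cup W_1\cup W_2)\setminus S$ divide $K$ into at most $k+1$ groups. We may assume that $s$ and $t$ are in different groups. Let $(K_1,K_2)$ be a partition of $K$ into unions of groups, with $s\in K_1$ and $t\in K_2$. Let $X\supseteq K_1$ be a minimum cut of $G(\lambda)$ separating $K_1$ from $K_2$.

We claim that every edge $e\in\partial X\setminus S$ has $c_e<\lambda$. Suppose not. If both ends of $e$ were in $K$, they would be in the same group, and $e$ would not cross $X$. So neither end is in $K$. Then one end lies in a set $Y$ that contains no node of $P$ and has $c(\partial Y)<\lambda$. This set is disjoint from $K$, and it contains both ends of $e$. The cut $X\setminus Y$ still separates $K_1$ from $K_2$, and its edges lie in $(\partial X\setminus\{e\})\cup\partial Y$. So it has smaller capacity in $G(\lambda)$, a contradiction.

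Every edge of $P\setminus S$ has both ends in one group, so $\partial X\cap P\subseteq S$. By repairability and the claim, $X$ has capacity at least $\mu$ in $G(\lambda)$. Thus $y$ sends at least $\mu$ between $K_1$ and $K_2$. At most $k\sigma\lambda=\mu/2$ of this flow meets $S$. The probability that none of the remaining paths is taken into $W_3$ is therefore at most $\exp(-k-4)$.

There are at most $2^{k-1}$ such partitions. If $s$ and $t$ are not connected in $(P\cup W)\setminus S$, then the bad event occurs for the partition given by the component of $s$. This has probability at most $2^{k-1}\exp(-k-4)<1/32$. ■

The second construction removes the dependence on $n$. It rests on the fact that one random set can serve two nested families of node sets at once.

**Lemma 4** *In any undirected network, let $C_1\subseteq C_2\subseteq\cdots$ and $D_1\supseteq D_2\supseteq\cdots$ be finite sequences of node sets, and let $\nu>0$. Call $(p,q)$ rich if every cut containing $C_p$ and disjoint from $D_q$ has capacity at least $\nu$. There is a random set $W$, a union of paths that start in the sets $C_p$, such that $\Pr[e\in W]\le c_e/\nu$ and $W$ always contains a $C_p$–$D_q$ path for every rich $(p,q)$.*

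A path consisting of a single node is allowed here.

**Proof.** For each $p$ that occurs in a rich pair, keep only the largest $q$ for which $(p,q)$ is rich. It suffices to serve these pairs, and this $q$ does not decrease with $p$. After renumbering, we thus have rich pairs $(C_1,D_1),\dots,(C_r,D_r)$ with the $C_i$ increasing and the $D_i$ decreasing. If $r=0$, take $W=\emptyset$.

Replace each edge $e$ by two opposite arcs of capacity $c_e/\nu$. Add nodes $z_0,\dots,z_r$. Add arcs of infinite capacity from $z_{i-1}$ to each node of $C_i$, and from each node of $D_i$ to $z_i$.

A $z_0$–$z_r$ cut contains $z_{i-1}$ but not $z_i$ for some $i$. If its capacity is finite, it contains $C_i$ and is disjoint from $D_i$, so its capacity is at least 1. Hence there is an acyclic unit flow from $z_0$ to $z_r$. It uses each edge in at most one direction. Draw a path $R$ from a path decomposition of this flow, and let $W$ consist of the original edges on $R$. Then $\Pr[e\in W]\le c_e/\nu$.

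For each $i$, among the new nodes on $R$ there are two consecutive ones, $z_g$ and then $z_h$, with $g<i\le h$. Between them $R$ runs in the original network from $C_{g+1}\subseteq C_i$ to $D_h\subseteq D_i$. ■

The nested families come from the flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlström.

**(C)** [15] There is a randomized polynomial algorithm that, given a digraph, nodes $s,t$ and an integer $k$, outputs a set $A$ of new arcs of infinite capacity with the following property. For each inclusion-minimal $s$–$t$ cut $Z$ of at most $k$ arcs, with probability at least $\pi=2^{-O(k^4\log 2k)}$, the set $Z$ is a minimum $s$–$t$ cut after $A$ has been added. The original arcs have capacity 1.

**Lemma 5** *For every $P$ and $\mu$ there is a $2^{O(k^4\log 2k)}$-reserve.*

**Proof.** We grow a connected subgraph $\Gamma$, starting from $\Gamma=P$, in $\lceil 2^{k+5}/\pi\rceil$ rounds. The set $W$ consists of the edges added.

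In each round, replace every edge of $\Gamma$ by two opposite arcs of capacity 1, apply (C), and add the arcs $A$. If the maximum $s$–$t$ flow exceeds $k$, do nothing. Otherwise take a maximum flow consisting of unit paths $R_1,\dots,R_j$, and form its residual digraph. For a node $u$, let $C(u)$ be the set of nodes reachable from $u$ in this digraph, and let $D(u)$ be the set of nodes from which $u$ is reachable.

The reverse of each $R_i$ is residual. So as $u$ moves forward along $R_i$, the set $C(u)$ grows and the set $D(u)$ shrinks. For each pair $(i,i')$, apply Lemma 4 in the network $G-E(\Gamma)$, with $\nu=\mu/k^2$, to the sets $C(u)$ along $R_i$ and the sets $D(v)$ along $R_{i'}$. Add all the resulting edges to $\Gamma$. The added paths start in $\Gamma$, so $\Gamma$ stays connected.

An edge $e$ is added in a given round with probability at most $k^4c_e/\mu$. This proves the first property of a reserve.

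Fix a $\mu$-repairable $S$, and suppose that it separates $s$ from $t$ in $\Gamma$ at the start of a round. Choose an inclusion-minimal separating set $Z\subseteq S$. Then $\Gamma-Z$ has exactly two components, with node sets $X\ni s$ and $Y\ni t$. We show that, with probability at least $\pi$, the set $Z$ no longer separates $s$ from $t$ at the end of the round.

Let $X'\subseteq N$ contain $X$ and be disjoint from $Y$. Then $\partial X'\cap E(\Gamma)=Z\subseteq S$. By repairability,
$$c(\partial X'\setminus E(\Gamma))\ge c(\partial X'\setminus S)\ge\mu .$$
So $G-E(\Gamma)$ has a flow of value $\mu$ from $X$ to $Y$.

The arcs from $X$ to $Y$ that come from $Z$ form an inclusion-minimal cut. With probability at least $\pi$ they are a minimum cut after $A$ is added. Assume this. Then no arc of $A$ goes from $X$ to $Y$, we have $j=|Z|$, and no residual arc leaves $X$. Each $R_i$ contains exactly one arc $(u_i,v_i)$ from $X$ to $Y$.

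Put $X_0=\bigcup_iC(u_i)$. This set lies in $X$, contains $s$, and is left by no residual arc. So it is a minimum cut, and exactly $j$ arcs leave it. These must be the arcs $(u_i,v_i)$. Since $X$ is connected in $\Gamma$, it follows that $X_0=X$. By symmetry, $Y=\bigcup_iD(v_i)$.

Decompose the flow of value $\mu$ into paths. For some $(i,i')$, at least $\mu/k^2$ of it runs from $C(u_i)$ to $D(v_{i'})$. This pair is rich. The round therefore adds an $X$–$Y$ path that uses no old edge of $\Gamma$, and so $Z$ no longer separates $s$ from $t$.

A subset of $S$ that has ceased to separate $s$ from $t$ never does so again, and $S$ has at most $2^k$ subsets. If the process were continued indefinitely, the expected number of rounds until $S$ ceases to separate would be at most $2^k/\pi$. By Markov's inequality, more than $2^{k+5}/\pi$ rounds are needed with probability at most $1/32$. ■

Let $\beta\ge1$ be the smaller of the two bounds in Lemmas 3 and 5. The list tries reserves for decreasing values of $\mu$, so that narrow detours are likely to be reached only when little flow can get through anyway.

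To make the lists complete, we end each of them with $\lceil k\log_2(m+1)\rceil$ blocks of the whole network $G$. There are at most $(m+1)^k$ scenarios. By Lemma 2 and a union bound, with probability at least $1/2$ the samples for these blocks are such that, for every scenario, the event of Lemma 2 holds in at least one block. We fix such samples once and for all. For fixed $k$ they can be checked by enumeration.

**algorithm** *BackupList*$(P)$;

> start the list with $P$;
>
> **for** $i:=\lfloor\log_2(mU)\rfloor$ **down to** $0$ **do**
>
> > draw, independently, a $\beta$-reserve $W^i$ for $P$ and $\mu=2^i$;
> >
> > append a block of $P\cup W^i$;
>
> **end_for**;
>
> append the final blocks of $G$;

**Proof of Theorem 1.** The lists are complete, and the bounds on their length and on the running time follow from the construction.

Fix $S$, a broken path $P$ and an edge $e\notin P$. Let $2^j\le F_P<2^{j+1}$. For $i\le j$ the scenario is $2^i$-repairable. By Lemma 2 and the definition of a reserve, block $i$ then contains no surviving path with probability at most $1/16$. These events are independent for different $i$.

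The path that is used can contain $e$ in only two ways. Either all blocks before some block $i$ fail and $e\in W^i$, or the final blocks are reached. The set $W^i$ is independent of the blocks before it. Hence the path used contains $e$ with probability at most
$$\sum_{i\ge j}\frac{\beta c_e}{2^i}+\sum_{i<j}16^{-(j-i)}\,\frac{\beta c_e}{2^i}+16^{-(j+1)}
\ \le\ \Bigl(2+\frac17+\frac1{16}\Bigr)\frac{\beta c_e}{2^j}\ \le\ \frac{6\beta c_e}{F_P}.$$

Now consider the load of $x^S$ on an edge $e$. The flow whose original path contains $e$ contributes at most $\operatorname{cong}(x)\,c_e$, whether it moves or not. The remaining flow contributes at most $6\beta c_e\sum_{P\text{ broken}}x_P/F_P$. Lemma 1 gives (1). ■

We apply the theorem to two choices of $x$. An *oblivious routing* fixes one unit flow for each pair of nodes, and scales it by the demand of the pair. Räcke [20] constructs, in polynomial time, an oblivious routing whose congestion is within a factor $O(\log n)$ of the optimum for every demand.

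**Corollary 1** *Use the scheme of Theorem 1 on an undirected network.*

*(a) If $x$ has minimum congestion in $G$ for its demands, then $\operatorname{cong}(x^S)\le25k\beta\operatorname{opt}(S,x)$ for every scenario $S$ that disconnects none of them. The ratio is bounded by a function of $k$ alone.*

*(b) If $x$ follows Räcke's routing, then $\operatorname{cong}(x^S)\le\gamma\operatorname{opt}(S,x)$ for all demands and all scenarios, where $\gamma=O(k\beta\log n)$. This is $O(\log n)$ for fixed $k$, and $O(k^2\log^2n)$ for all $k$.*

**Proof.** A routing in $G-S$ is also a routing in $G$. In (a) we therefore have $\operatorname{cong}(x)\le\operatorname{opt}(S,x)$. In (b), first discard the demands that $S$ disconnects, which does not change $x^S$. Then $\operatorname{cong}(x)=O(\log n)\operatorname{opt}(S,x)$. Substitute these bounds in (1). ■

For fixed $k$ the ratio in (b) cannot be improved. Every oblivious routing on a grid has ratio $\Omega(\log n)$, even when $S=\emptyset$ [3, 16].

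## 3 Extensions

### 3.1 Unsplittable Connections

Suppose that $x$ consists of connections, each of size at most 1, which is at most the smallest capacity. Let each connection draw one list independently and keep it. Write $B_S$ for the right side of (1).

In scenario $S$, the load on $e$ is a sum of independent variables in $[0,1]$ with mean at most $B_Sc_e$. By the Chernoff bound, such a sum reaches a value $a\ge6B_Sc_e$ with probability at most $2^{-a}$. There are at most $m(m+1)^k$ choices of $e$ and $S$. So, with probability at least $1-1/m$, the congestion is at most
$$6B_S+(k+2)\log_2(m+1)$$
in all scenarios simultaneously.

### 3.2 Planar and Directed Networks

For planar networks, (B) holds with $\sigma=O(1)$, and Lemma 3 gives $\beta=O(k)$. The ratios in Corollary 1 become $O(k^2)$ and $O(k^2\log n)$.

On directed networks no short lists exist, even for $k=2$. Take directed paths $u_1,\dots,u_r$ and $v_1,\dots,v_r$, and add the arcs $(u_i,v_i)$. Let $s=u_1$ and $t=v_r$. Destroy $(u_i,u_{i+1})$ and $(v_{i-1},v_i)$, where these arcs exist. The only surviving $s$–$t$ path is the one through $(u_i,v_i)$. A complete list therefore has at least $n/2$ paths.

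### 3.3 The Length of the Lists

The following lemma shows that the length in Theorem 1 is nearly the best possible, even for a single known commodity. Part (b) is the usual bound for $k$-independent families [14].

**Lemma 6** *(a) Let $k,h\ge1$ be integers and let $\rho\ge1$. There is an undirected network with $U=(2\rho+1)^{h-1}$ and one commodity with the following property. Any distribution on complete lists whose congestion is within a factor $\rho$ of the optimum in every scenario has expected length at least $h\,2^{k-2}$.*

*(b) For $r\ge k\ge2$, there is a network with $2r$ edges of capacity 1 and a pair of nodes for which every complete list has at least $2^{k-2}\log_2(r-k+2)$ paths.*

**Proof.** (a) Put $w=2\rho+1$. Join $s$ to $t$ by $h$ stages in series, numbered $0,\dots,h-1$, and let the demand be 1. Stage $i$ consists of a main edge of capacity $U$ in parallel with a chain. The chain consists of $k-1$ pairs of parallel edges followed by a single edge, all of capacity $w^i$.

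A scenario of type $i$ destroys the main edge of stage $i$ and one edge from each of its $k-1$ pairs. There are $2^{k-1}$ such scenarios, and each has optimal congestion $w^{-i}$. Say that a path has type $i$ if the first chain it uses is that of stage $i$.

In a scenario of type $i$, the path used passes through chain $i$. It passes through a chain $j<i$ with probability at most $\rho w^{j-i}$, because the last edge of that chain has capacity $w^j$. These probabilities sum to at most $\rho/(w-1)=1/2$. So with probability at least $1/2$ the list contains a surviving path of type $i$.

A path of type $i$ survives only one scenario of type $i$. The expected number of such paths in the list is therefore at least $2^{k-2}$. Summing over $i$ gives the bound.

(b) Place $r$ pairs of parallel edges in series, and number the edges of each pair 0 and 1. Fix one of the $2^{k-2}$ ways of choosing an edge from each of the first $k-2$ pairs, and consider the paths of the list that make this choice.

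For any two of the other $r-k+2$ pairs, some scenario forces this choice together with edge 0 in one of the two pairs and edge 1 in the other. So these $r-k+2$ pairs receive distinct binary patterns from the paths considered. This requires at least $\log_2(r-k+2)$ paths for each of the $2^{k-2}$ choices. ■

### 3.4 Node Failure

If all degrees are at most $\Delta$, the failure of $k$ nodes is a scenario of at most $k\Delta$ edges, and Theorem 1 applies with $k\Delta$ in place of $k$. Our method does not cover nodes of unbounded degree. We also do not know whether the ratio in Corollary 1(a) can be made polynomial in $k$ and independent of $n$ on general undirected networks.

## 4 Problem 2: Few Installed Paths

In Problem 1 the flow of a commodity may be divided among many lists. Suppose now that only a small number of paths can be installed for each pair of nodes, before either the demand or the failure is known. Afterwards the rates on the surviving paths may be chosen freely. This is the model of [17], where its behaviour under failures was studied experimentally.

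We combine Corollary 1(b) with the sampling argument that Zuzic, Haeupler and Roeyskoe [23] gave for networks without failures. For a set $D$ of pairs, let $\operatorname{opt}(S,D)$ be the least congestion with which $G-S$ can carry one unit for each pair of $D$.

**Theorem 2** *Let $G$ be undirected, with all capacities at least 1, and let $\gamma\geq1$ be the ratio of Corollary 1(b). One can install $O(2^kk^2\log^2m)$ paths for each pair of nodes so that the following holds. For every scenario $S$ and every set $D$ of pairs connected in $G-S$, one unit for each pair of $D$ can be routed fractionally on the surviving installed paths with congestion*
$$O\bigl(\gamma\log n\cdot\max\{1,\operatorname{opt}(S,D)\}\bigr).$$

For fixed $k$, this gives $O(\log^2m)$ paths per pair and a factor of $O(\log^2n)$.

**Proof.** Put $c'_e=\min\{c_e,n^2\}$. No edge carries more than $n^2$ units, so the optimal congestion with capacities $c'$ is at most $\max\{1,\operatorname{opt}(S,D)\}$. Apply Corollary 1(b) to $c'$. The lists have length $O(2^kk\log m)$.

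For each pair, draw $q=\lceil6(k+5)\ln(m+1)\rceil$ independent paths from the oblivious routing, draw a list for each of them, and install all paths of these lists.

Fix $S$ and $D$. Let $j=|D|$ and $\rho=\gamma\max\{1,\operatorname{opt}(S,D)\}$. Take the first surviving path from each list of each pair in $D$. These $qj$ paths are independent, and the expected number of them through an edge $e$ is at most $q\rho c'_e$.

Let $B\subseteq E$ satisfy $c'(B)\le j/(8\rho)$. The expected number of the paths that meet $B$ is at most $qj/8$. By the Chernoff bound, at least half of the paths meet $B$ with probability at most $\exp(-qj/6)$.

Since $|B|\le j$ and $n\le m+1$, there are at most $(m+1)^{(k+3)j}$ triples $(S,D,B)$ with $|D|=j$. So the probability that this happens for any triple is at most
$$\sum_{j\ge1}(m+1)^{-2j}<\tfrac12 .$$
Fix an outcome in which it happens for none.

Now let $S$ and $D$ be given, and start with $B=\emptyset$. While some edge $e$ lies on more than $8q\rho c'_e$ of the remaining paths, delete these paths and add $e$ to $B$. At the end $8q\rho\,c'(B)\le qj$. By the choice of the outcome, fewer than half of the paths have been deleted.

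It follows that at least a third of the pairs retain at least $q/4$ paths each. Divide the unit of each such pair equally among its remaining paths. This puts at most $32\rho c_e$ on each edge $e$.

Repeat the procedure for the pairs not yet routed. The value of $\rho$ does not increase, and $O(\log n)$ repetitions route all of $D$. ■

## References

[1] Aneja, Y.P., R. Chandrasekaran, and K.P.K. Nair, "Maximizing Residual Flow under an Arc Destruction," *Networks*, 38, 194–198 (2001).

[2] Applegate, D., L. Breslau, and E. Cohen, "Coping with Network Failures: Routing Strategies for Optimal Demand Oblivious Restoration," *Proc. ACM SIGMETRICS* (2004).

[3] Bartal, Y. and S. Leonardi, "On-line Routing in All-Optical Networks," *Theoretical Computer Science*, 221, 19–39 (1999).

[4] Bertsimas, D., E. Nasrabadi, and J.B. Orlin, "On the Power of Randomization in Network Interdiction," *Operations Research Letters*, 44, 114–120 (2016).

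[6] Carr, R. and S. Vempala, "Randomized Metarounding," *Random Structures and Algorithms*, 20, 343–352 (2002).

[7] Chekuri, C. and R. Jain, "Approximation Algorithms for Network Design in Non-Uniform Fault Models," *Proc. ICALP* (2023).

[8] Chen, Q., B. Laekhanukit, C. Liao, and Y. Zhang, "Survivable Network Design Revisited: Group-Connectivity," *Proc. IEEE FOCS* (2022).

[9] Dory, M. and M. Parter, "Fault-Tolerant Labeling and Compact Routing Schemes," *Proc. ACM PODC* (2021).

[11] Englert, M., A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar, "Vertex Sparsifiers: New Results from Old Techniques," *SIAM J. Computing*, 43, 1239–1262 (2014).

[12] Goemans, M.X. and D.P. Williamson, "A General Approximation Technique for Constrained Forest Problems," *SIAM J. Computing*, 24, 296–317 (1995).

[13] Gomory, R.E. and T.C. Hu, "Multi-Terminal Network Flows," *J. SIAM*, 9, 551–570 (1961).

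[14] Kleitman, D.J. and J. Spencer, "Families of $k$-Independent Sets," *Discrete Mathematics*, 6, 255–262 (1973).

[15] Kim, E.J., S. Kratsch, M. Pilipczuk, and M. Wahlström, "Directed Flow-Augmentation," *Proc. ACM STOC* (2022).

[16] Maggs, B.M., F. Meyer auf der Heide, B. Vöcking, and M. Westermann, "Exploiting Locality for Data Management in Systems of Limited Bandwidth," *Proc. IEEE FOCS* (1997).

[17] Kumar, P., Y. Yuan, C. Yu, N. Foster, R. Kleinberg, P. Lapukhov, C.L. Lim, and R. Soulé, "Semi-Oblivious Traffic Engineering: The Road Not Taken," *Proc. USENIX NSDI* (2018).

[18] Matuschke, J., "Stronger Hardness for Maximum Robust Flow and Randomized Network Interdiction," arXiv:2511.06505 (2025).

[19] Pritchard, D. and R. Thurimella, "Fast Computation of Small Cuts via Cycle Space Sampling," *ACM Transactions on Algorithms*, 7, Article 46 (2011).

[20] Räcke, H., "Optimal Hierarchical Decompositions for Congestion Minimization in Networks," *Proc. ACM STOC* (2008).

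[21] Suchara, M., D. Xu, R. Doverspike, D. Johnson, and J. Rexford, "Network Architecture for Joint Failure Recovery and Traffic Engineering," *Proc. ACM SIGMETRICS* (2011).

[22] Wang, Y., H. Wang, A. Mahimkar, R. Alimi, Y. Zhang, L. Qiu, and Y.R. Yang, "R3: Resilient Routing Reconfiguration," *Proc. ACM SIGCOMM* (2010).

[23] Zuzic, G., B. Haeupler, and A. Roeyskoe, "Sparse Semi-Oblivious Routing: Few Random Paths Suffice," *Proc. ACM PODC* (2023).
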